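# Exact Affinity Graphs for Dependent Subspaces by Convex Self-Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-representation methods segment a union of subspaces by writing each point as a combination of the data and clustering the graph of the coefficients. We call this graph *exact* if it has no edge between subspaces and is connected inside each of them. Sparsity favors the first property and the grouping effect favors the second. For dependent subspaces the two are usually regarded as a trade-off.

We give a second-order cone program that achieves both. On noise-free data, its graph is exact whenever the subspaces have dimension at most $r$, no cluster is a direct sum of two smaller ones, and a null space constant $\tau$ is below $1/(5r)$. Independent subspaces are the case $\tau=0$. No further assumption is made on the number of subspaces, the cluster sizes or the distribution of the points. At $\tau=1/r$ the data need not determine the segmentation, so the condition is optimal among all algorithms up to a factor of 5. Under an angle condition, the guarantee survives small adversarial noise.

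For noise-free unit vectors in general position we also construct a correlation adaptive norm, related to trace Lasso. For small values of its parameter, its graph is exact whenever all $\ell^1$ minimizers are subspace preserving. No convex penalty that acts point by point, is minimized only at zero, and is invariant under permutations and sign changes has this property.

## 1. Introduction

Subspace segmentation asks for the partition of a data set according to the linear subspaces that contain its points. The most common methods compute a matrix $W$ with $X\approx XW$ by convex optimization and apply spectral clustering to $|W|+|W|^T$. The ideal outcome of the first step is the following.

**Definition 1 (Exact affinity graph).** Let the nonzero columns of $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ be partitioned into clusters $I_1,\dots,I_k$, spanning subspaces $S_1,\dots,S_k$. The graph of $W\in\mathbb R^{n\times n}$ joins $i\ne j$ when $|W_{ij}|+|W_{ji}|>0$. The matrix is *subspace preserving* if no edge joins two clusters. The graph is *exact* if its connected components are $I_1,\dots,I_k$.

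A cluster is *indecomposable* if it cannot be split into two nonempty parts whose spans meet only in $0$. Without this property the correct answer is ambiguous even for independent subspaces.

We ask when a convex program can guarantee an exact graph for dependent subspaces, and what is gained by letting the penalty depend on the data.

### 1.1. Summary of notations

We write $n_a=|I_a|$ and $r_a=\dim S_a$. The orthogonal projection onto $S_a$ is $P_a$. The matrices $X_a$ and $X_{-a}$ hold the points inside and outside $I_a$. The rank of a set of indices is the rank of its points, $1_A$ is the indicator of $A$, and $s_+=\max(s,0)$. We use $0/0=0$ and $w^2/0=\infty$ for $w\neq0$.

On $S_a$ we use the norm
$$\|y\|_{(a)}=\min\{\|w\|_1: X_aw=y\}.$$
Its unit ball is the convex hull of the points $\pm x_i$, $i\in I_a$. Let $\rho_a$ be the inradius of this ball in $S_a$, and let $\mu_a=\max_{i\notin I_a}\|P_ax_i\|_2$.

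The *null space constant* $\tau$ is the least nonnegative number such that, for every $a$,
$$X_{-a}w\in S_a\quad\Longrightarrow\quad \|X_{-a}w\|_{(a)}\le\tau\|w\|_1. \tag{1}$$
It vanishes exactly when the subspaces are independent, and it is unchanged by invertible linear maps of the data. Applying $P_a$ shows that $\tau\le\max_a\mu_a/\rho_a$. Thus $\tau$ can be small even when there are far more subspaces than ambient dimensions.

The data are in *general position* if, for every $a$, we have $n_a>r_a$, any $r_a$ points of $I_a$ are linearly independent, and no point outside $I_a$ lies in $S_a$.

### 1.2. Related work

Many methods solve, for each point $x_j$,
$$\min_w f(w)\quad\text{s.t.}\quad x_j=Xw,\ \ w_j=0. \tag{2}$$

Sparse Subspace Clustering (SSC) [2] takes $f=\|\cdot\|_1$. It is subspace preserving for many dependent arrangements [2, 5], and (1) is a quantitative form of a condition in [2]. Its graph can be too sparse. Nasihatkon and Hartley [6] proved connectivity for points in general position in subspaces of dimension at most three, and gave a counterexample in dimension four.

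Low-Rank Representation [3] and Least Squares Regression [4] give dense coefficients, but their block diagonal guarantees assume independent subspaces. Lu, Feng, Lin and Yan [1] argued that sparsity and grouping are both needed. They proposed to obtain both from trace Lasso [7], the data dependent norm
$$\|X\,\mathrm{Diag}(w)\|_*=\inf_{M\succ0}\ \tfrac12\Big(\sum_i w_i^2\,x_i^TM^{-1}x_i+\operatorname{tr}M\Big). \tag{3}$$
Their block sparsity theorem also assumes independence. Mixtures of the $\ell^1$-norm with the nuclear norm [8] or the squared $\ell^2$-norm [9] come with conditions for subspace preservation in the dependent case. Those works support the gain in connectivity by geometric arguments and experiments, without proving that the graph is exact.

Exact segmentation is known by other routes. Wang, Wang and Singh [10] merge the components of the SSC graph afterwards. They assume general position and, under noise, a lower bound on the least singular value of every $r_a$ points of a cluster. Thresholding [11] and $K$-subspaces [12] have guarantees for randomly distributed points. Algebraic methods [13, 14] need nondegeneracy of a polynomial lift of the data. We know of no earlier convex self-representation program with a proven exact graph for deterministic data on dependent subspaces of dimension four or more.

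Our constructions use several existing ideas. Penalties defined by minimizing over auxiliary weights appear in [17, 18]. Charging once for each point that is used goes back to [15], and controlling the worst representation cost to [16]. We use the Kiefer–Wolfowitz theorem [19] and a dimension count due to Grothendieck [20]. Lemma 3 is a variant of the example in [6].

### 1.3. Contributions

- We introduce *budgeted self-representation* (BSR). Its graph is exact for all noise-free indecomposable clusters of dimension at most $r$ with $\tau<1/(5r)$ (Theorem 1). No algorithm can guarantee this for $\tau\le1/r$ when $r\ge2$ (Theorem 2). Compared with [10], we ask more of the subspaces but drop general position entirely.
- We bound the weight across every cut of a cluster from below, independently of $n$ (Theorem 3). Under an angle condition, the bound extends to small adversarial noise (Theorem 4).
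- For noise-free unit vectors in general position, a correlation adaptive norm gives an exact graph whenever all SSC solutions are subspace preserving (Theorem 5). Symmetric convex penalties in (2) cannot do this, even when chosen separately for each point (Theorem 6).

## 2. Subspace Segmentation by Budgeted Self-Representation

Fix a threshold $t\in(0,1/4]$. For a coefficient $w\in\mathbb R$ and a budget $m\ge0$, define
$$\varphi(w,m)=\max_{|g|\le1}\Big\{gw-\frac m2(|g|-t)_+^2\Big\}.$$
This function is jointly convex. It equals $t|w|+w^2/(2m)$ for $|w|\le(1-t)m$ and continues with slope one. With no budget it equals $|w|$. Giving budget to a point therefore makes it cheaper to use.

BSR finds a small total budget under which every point is cheap to represent:
$$\min_{W,\ m\ge0}\ \sum_i m_i+\frac1n\sum_jC_j\quad\text{s.t.}\quad X=XW,\quad C_j:=\sum_i\varphi(W_{ij},m_i)\le\frac12\ \ \text{for all } j. \tag{4}$$
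The diagonal of $W$ is unconstrained. The pair $W=I$, $m_i=2$ is feasible and the sublevel sets are compact, so a minimizer exists. At any minimizer, column $j$ minimizes $C_j$ for the optimal $m$.

The slopes of $\varphi$ lie between $t$ and $1$, which will exclude edges between clusters. Each cluster will receive a budget of order $r_a$, however many points it has, and this will force it to be connected.

**Lemma 1.** *The function $\varphi$ is 1-Lipschitz in $w$, and*
$$t|w|\le\varphi(w,m)\le\min\{|w|,\ t|w|+w^2/(2m)\}.$$
*Every $g\in[-t,t]$ is a subgradient of $\varphi(\cdot,m)$ at $0$. Every subgradient $g$ at $w$ satisfies $|g|\le1$, satisfies $|g|\ge t$ if $w\ne0$, and obeys*
$$|w-mg|\le tm+\varphi(w,m). \tag{5}$$

*Proof.* The subgradients are the maximizers in the definition of $\varphi$. All claims before (5) follow by testing $g=t\,\mathrm{sign}(w)$ and by using $gw\le t|w|+(|g|-t)_+|w|$.

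Let $g$ be a maximizer and put $s=\mathrm{sign}(g)(|g|-t)_+$. Optimality gives $w=ms+z$, where $z=0$ if $|g|<1$ and $gz\ge0$ if $|g|=1$. Hence
$$\varphi(w,m)=|z|+m|g||s|-ms^2/2\ge|z|.$$
Since $|s-g|\le t$, (5) follows. ∎

**Lemma 2.** *Let $m_i\ge0$ and $\sigma=\sum_im_i$. If every vector $\xi$ in a linear space $V$ satisfies $\|\xi\|_\infty\le\beta\sum_im_i|\xi_i|$, then $\dim V\le\beta^2\sigma^2$.*

*Proof.* By Cauchy–Schwarz, $\|\xi\|_\infty^2\le\beta^2\sigma\sum_im_i\xi_i^2$. So the weights $m_i$ define an inner product on $V$. Take an orthonormal basis $(\xi^l)$. For fixed $i$, apply the inequality to $\sum_l\xi^l_i\,\xi^l$ to get $\sum_l(\xi_i^l)^2\le\beta^2\sigma$. Multiply by $m_i$ and sum over $i$. ∎

### 2.1. BSR with clean data

**Theorem 1.** *Suppose that $r_a\le r$ for all $a$ and that $\tau<t\le1/(4\sqrt r)$. Then every optimal $W$ in (4) is subspace preserving, and the connected components $J$ of its graph inside $I_a$ satisfy*
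$$\sum_J\operatorname{rank}(J)<r_a+25t^2r_a^2. \tag{6}$$
*In particular, if the clusters are indecomposable and $\tau<1/(5r)$, then the graph is exact for $t=1/(5r)$.*

*Proof.* Let $(W,m)$ be optimal.

*Step 1: no edges between clusters.* Let $j\in I_a$, and let $w_{\rm out}$ be the part of column $j$ outside $I_a$. Then $X_{-a}w_{\rm out}\in S_a$. By (1), this vector equals $X_aw'$ for some $w'$ with $\|w'\|_1\le\tau\|w_{\rm out}\|_1$.

Delete $w_{\rm out}$ and add $w'$ to the rest of the column. By Lemma 1, $C_j$ decreases by at least $(t-\tau)\|w_{\rm out}\|_1$. Hence $w_{\rm out}=0$.

*Step 2: the budget of a cluster.* Fix $a$. From now on, sums over $i$ run over $I_a$. Put $\sigma=\sum_im_i$.

The Kiefer–Wolfowitz theorem [19] gives a probability vector $\pi$ on $I_a$ such that $G=\sum_i\pi_ix_ix_i^T$ has range $S_a$ and $x_j^TG^+x_j\le r_a$ for all $j\in I_a$. The coefficients $w_i=\pi_ix_i^TG^+x_j$ represent $x_j$, and
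$$\sum_iw_i^2/\pi_i\le r_a,\qquad \|w\|_1\le\sqrt{r_a}.$$
With budgets $2r_a\pi_i$, their cost is at most $t\sqrt{r_a}+1/4\le1/2$.

By Step 1, we can substitute these budgets and columns on $I_a$ without changing the cost of any other column. Optimality gives
$$\sigma+\frac1n\sum_{j\in I_a}C_j\le2r_a+\frac12.$$
Each $C_j$ is positive, so
$$\sigma<\tfrac52r_a. \tag{7}$$

*Step 3: a contraction.* Let $j\in I_a$. Column $j$ minimizes a finite convex function subject to $Xw=x_j$. So there is a multiplier $\nu$ such that $g_i=\langle\nu,x_i\rangle$ is a subgradient of $\varphi(\cdot,m_i)$ at $W_{ij}$ for every $i$.

Suppose that $\xi\in\mathbb R^{I_a}$ satisfies
$$\sum_im_i\xi_ix_i=0. \tag{8}$$
Then $\sum_im_i\xi_ig_i=0$. By (5) and $C_j\le1/2$,
$$\Big|\sum_iW_{ij}\xi_i\Big|=\Big|\sum_i(W_{ij}-m_ig_i)\xi_i\Big|\le t\sum_im_i|\xi_i|+\frac12\|\xi\|_\infty. \tag{9}$$

*Step 4: counting dimensions.* Consider the vectors given by $\xi_i=\langle u_J,x_i\rangle$ for $i\in J$, with an arbitrary $u_J\in\mathbb R^d$ for each component $J\subseteq I_a$. They form a space of dimension $\sum_J\operatorname{rank}(J)$. Each point is represented within its own component, so $\sum_iW_{ij}\xi_i=\xi_j$.

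Let $V$ be the subspace of these vectors that satisfy (8). Since (8) imposes at most $r_a$ conditions,
$$\dim V\ge\sum_J\operatorname{rank}(J)-r_a.$$
On $V$, inequality (9) gives $\|\xi\|_\infty\le2t\sum_im_i|\xi_i|$. Lemma 2 and (7) give $\dim V\le4t^2\sigma^2<25t^2r_a^2$. This proves (6).

If an indecomposable cluster had two or more components, their ranks would sum to at least $r_a+1$. For $t=1/(5r)$ this contradicts (6). ∎

The order $1/r$ cannot be improved by any method.

**Theorem 2.** *For every $r\ge2$ there is a set of unit vectors with two different partitions, each into $r+2$ indecomposable clusters of dimension at most $r$, and each with $\tau\le\max_a\mu_a/\rho_a=1/r$.*

*Proof.* Take two centered regular simplices in orthogonal copies of $\mathbb R^r$. Distinct vertices of one simplex have inner product $-1/r$. Each simplex is a minimal dependent set, so it is indecomposable.

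Let the first simplex be one cluster, and let each vertex of the second be a one-dimensional cluster. The large cluster has $\mu_a=0$. Each small cluster has $\rho_a=1$ and $\mu_a=1/r$. Exchanging the two simplices gives the second partition. ∎

Each point in this example may be repeated any number of times, so more samples do not remove the ambiguity.

Theorem 1 is also informative for larger $t$. Suppose that the data are in general position, $n_a\ge2r_a$, and $\tau<t\le1/(5\sqrt r)$. A component that does not span $S_a$ is linearly independent. On such a set $W$ is the identity, so the component is a single point. By (6), the cluster consists of one spanning component and fewer than $25t^2r_a^2$ isolated points.

### 2.2. The grouping effect

We next show that the edges inside a cluster carry substantial weight. For $\emptyset\ne A\subsetneq I_a$, define
$$h(A)=\min_{\Pi}\ \max_{i\in I_a}\|1_A(i)x_i-\Pi x_i\|_{(a)},$$
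where $\Pi$ ranges over the linear maps of $S_a$. This number depends only on the data. It is zero exactly when the spans of $A$ and $I_a\setminus A$ meet only in $0$, so it measures how far the split is from a direct sum.

For $j\in I_a$, add up $|W_{ij}|$ over the indices $i\in I_a$ on the opposite side of the split from $j$. Let $\operatorname{cut}(A)$ be the largest of these sums.

**Theorem 3.** *If $r_a\le r$ for all $a$ and $\tau<t\le1/(10r)$, then every optimal $W$ in (4) satisfies $\operatorname{cut}(A)\ge h(A)/4$ for every split of every cluster.*

*Proof.* Put
$$M=\sum_{i\in I_a}m_ix_ix_i^T,\qquad M_A=\sum_{i\in A}m_ix_ix_i^T,\qquad \Pi=M_AM^+.$$
Let $v_i=1_A(i)x_i-\Pi x_i$ and $H=\max_i\|v_i\|_{(a)}\ge h(A)$. Then
$$\sum_im_iv_ix_i^T=M_A-M_AM^+M=0.$$
The computation in (9) therefore applies to the vectors $v_i$. With (7) it gives
$$\Big\|\sum_iW_{ij}v_i\Big\|_{(a)}\le\Big(t\sigma+\frac12\Big)H\le\frac34H.$$

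On the other hand, $X=XW$ gives
$$\sum_iW_{ij}v_i=\begin{cases}v_j-\sum_{i\notin A}W_{ij}x_i,&j\in A,\\[2pt] v_j+\sum_{i\in A}W_{ij}x_i,&j\notin A.\end{cases} \tag{10}$$
Choose $j$ with $\|v_j\|_{(a)}=H$ and use $\|x_i\|_{(a)}\le1$. This yields $H\le\frac34H+\operatorname{cut}(A)$. ∎

The dimension count of Theorem 1 also gives a connectivity guarantee for the elastic net method of [9].

**Proposition 1.** *Let the data be in general position, and solve (2) with $f(w)=\frac12\|w\|_2^2+\lambda\|w\|_1$. If the result is subspace preserving and $0\le\lambda<\sqrt{r_a}/n_a$, then $I_a$ is connected.*

*Proof.* The multiplier of column $j$ gives numbers $g_i=\langle\nu,x_i\rangle$ with $|W_{ij}-g_i|\le\lambda$ for $i\ne j$. Also $g_j=\sum_ig_iW_{ij}\ge0$. Define $V$ as in Step 4, with all $m_i=1$. For $\xi\in V$,
$$(1+g_j)\xi_j=\sum_{i\ne j}(W_{ij}-g_i)\xi_i.$$
Thus $\|\xi\|_\infty\le\lambda\|\xi\|_1$, and Lemma 2 gives $\dim V\le\lambda^2n_a^2<r_a$.

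Because $W_{jj}=0$, every component is linearly dependent and hence spans $S_a$. Two components would give $\dim V\ge r_a$. ∎

### 2.3. BSR with noisy data

Now we observe $x_i=\bar x_i+z_i$, where the errors are arbitrary subject to $\|z_i\|_2\le\delta$, with $\delta>0$. The quantities $S_a$, $\rho_a$, $\mu_a$, $\|\cdot\|_{(a)}$ and $h$ refer to the clean points $\bar x_i$. In (4) we drop the constraint $X=XW$ and use
$$C_j=\sum_i\varphi(W_{ij},m_i)+\frac1{2\gamma}\Big\|x_j-\sum_iW_{ij}x_i\Big\|_2^2,\qquad t=\frac1{10r},\quad\gamma=\frac{8\delta}{t^2}. \tag{11}$$

**Theorem 4.** *Suppose that $\|\bar x_i\|_2\le1$ for all $i$, and that $r_a\le r$, $\rho_a\ge\rho$ and $\mu_a\le\rho/(20r)$ for all $a$. Assume that*
$$\eta:=900\,r^2\delta/\rho^2\le1/25.$$
*Then every optimal $W$ is subspace preserving, and $\operatorname{cut}(A)\ge h(A)/5-\eta$ for every split of every cluster. In particular, the graph is exact if $h(A)>5\eta$ for all splits.*

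*Proof.* The assumptions give $\rho\le1$ and $\sqrt\delta\le1/150$.

*Subspace preservation.* Fix the optimal $m$ and a column $j\in I_a$. Let $w$ minimize $C_j$ among the vectors supported on $I_a$. Put $\nu=(x_j-Xw)/\gamma$ and $g_i=\langle\nu,x_i\rangle$. For $i\in I_a$, $g_i$ is a subgradient of $\varphi(\cdot,m_i)$ at $w_i$, so $|g_i|\le1$.

Representing $x_j$ by itself costs at most $1$. Therefore $\|w\|_1\le1/t$ and $\|\nu\|_2\le\sqrt{2/\gamma}$. It follows that
$$\delta\|\nu\|_2\le\frac t{100},\qquad\Big\|z_j-\sum_iw_iz_i\Big\|_2\le\frac{2\delta}t,\qquad\|(I-P_a)\nu\|_2\le\frac{2\delta}{t\gamma}=\frac t4.$$
Also $|\langle\nu,\bar x_i\rangle|\le1.01$ on $I_a$, so $\|P_a\nu\|_2\le1.01/\rho$. For $i\notin I_a$ we obtain
$$|g_i|\le1.01\,\frac{\mu_a}\rho+\frac t4+\frac t{100}<t.$$

By Lemma 1, $w$ minimizes $C_j$ without the support restriction. All minimizers have the same residual, by strict convexity of the quadratic term, and hence the same $\nu$. A nonzero coefficient requires $|g_i|\ge t$. So every minimizer is supported on $I_a$, and the estimates above apply to column $j$ of $W$.

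*Budget.* Use the representations of Step 2 for the clean points. Their residual on the noisy points is at most $2\delta\sqrt r$. Their cost is therefore at most $t\sqrt r+1/4+\delta rt^2/4<1/2$. Hence (7) still holds, and $t\sigma\le1/4$.

*Cuts.* Define $\Pi$, $v_i$ and $H$ as in Theorem 3, using the clean points. The numbers $\bar g_i=\langle\nu,\bar x_i\rangle$ satisfy $\sum_im_i\bar g_iv_i=0$ and $|g_i-\bar g_i|\le t/100$. Thus (5) gives
$$\Big\|\sum_iW_{ij}v_i\Big\|_{(a)}\le\Big(1.01\,t\sigma+\frac12\Big)H\le0.76H.$$

The clean residual $R_j=\bar x_j-\sum_iW_{ij}\bar x_i$ lies in $S_a$, and
$$\|R_j\|_{(a)}\le\frac1\rho\Big(\gamma\|P_a\nu\|_2+\frac{2\delta}t\Big)\le\frac{9\delta}{t^2\rho^2}=\eta.$$
Identity (10) now holds for the clean points with one extra term. That term is $-(I-\Pi)R_j$ for $j\in A$ and $\Pi R_j$ for $j\notin A$.

Evaluating $\Pi$ and $I-\Pi$ on the points $\bar x_i$ shows that both have operator norm at most $1+H$ for $\|\cdot\|_{(a)}$. We conclude that
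$$H\le0.76H+\operatorname{cut}(A)+\eta(1+H).$$
Since $\eta\le0.04$ and $H\ge h(A)$, the claim follows. ∎

None of the conditions in Theorem 4 involves $n$ or $k$ explicitly. Repeated and nearly repeated points are allowed.

### 2.4. Optimization and the segmentation algorithm

We have
$$\varphi(w,m)=\min_{u}\ \{t|u|+u^2/(2m)+|w-u|\}.$$
So (4) and its noisy form are second-order cone programs with $O(n^2)$ variables. Minimizing over $m$ in (4) leaves a convex regularizer of $W$ that does not depend on the data. Fixing the optimal $m$ instead leaves one penalty for all points, with weights adapted to the data.

> **Algorithm 1: Budgeted self-representation**
>
> **Input:** data $X$, a dimension bound $r$, and a noise bound $\delta$ if there is noise.
>
> 1. Solve (4) with $t=1/(5r)$, or its noisy form (11).
> 2. Form the affinity matrix $(|W|+|W|^T)/2$.
> 3. Output the connected components of its graph.

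The number of subspaces is not an input.

## 3. Correlation Adaptivity for Data in General Position

In this section the data are noise-free unit vectors in general position. Each point is represented by the other points, as in (2), and sums run over those points. We ask for a penalty that is subspace preserving whenever the $\ell^1$-norm is, and that also connects every cluster.

### 3.1. Span Lasso

For weights $p\ge0$, define
$$M(p)=\sum_ip_ix_ix_i^T,\qquad c_i(p)=\min\{u^TM(p)u:\langle u,x_i\rangle=1\}.$$
The function $c_i$ is concave, homogeneous and at most $\|p\|_1$. It is positive exactly when $x_i$ lies in the span of the points of positive weight. In that case it equals $1/(x_i^TM(p)^+x_i)$, the reciprocal of the weight in (3).

For $\varepsilon>0$, define the *span Lasso*
$$\Omega_\varepsilon(w)=\min_{p\ge0}\ \frac12\sum_i\Big(\frac{w_i^2}{q_i(p)}+p_i\Big),\qquad q_i(p)=p_i+\varepsilon c_i(p). \tag{12}$$
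The objective is jointly convex and homogeneous, and Cauchy–Schwarz gives
$$\|w\|_1/\sqrt{1+\varepsilon n}\le\Omega_\varepsilon(w)\le\|w\|_1.$$
So $\Omega_\varepsilon$ is a norm. It is semidefinite representable, because $c\le c_i(p)$ is equivalent to $c\,x_ix_i^T\preceq M(p)$.

Each $c_i$ is Lipschitz in $p$. To see this, write $c_i(p)=\min\sum_lp_l\zeta_l^2$ over the vectors $\zeta=(\langle u,x_l\rangle)_l$ with $\zeta_i=1$. The part of this affine space in any closed orthant is the sum of a polytope and a cone, both contained in that orthant. Discarding the conic summand does not increase any $|\zeta_l|$. So the minimum may be taken over a fixed compact set.

**Theorem 5.** *Suppose that every SSC solution is subspace preserving. Then there is $\varepsilon_0>0$, depending on the data, such that for $0<\varepsilon<\varepsilon_0$ every solution of (2) with $f=\Omega_\varepsilon$ gives an exact graph. Each column in $I_a$ has at least $\max(r_a,n_a-r_a)$ nonzero entries.*

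*Suppose further that every cluster has inradius at least $\rho$ after any one point is removed, and that $\mu_a\le\mu$ for all $a$, where $0<\mu<\rho$. Then one may take*
$$\varepsilon_0=(1-\mu^2)(\rho^2/\mu^2-1)/n.$$

*Proof.* Fix $y=x_j$ with $j\in I_a$. Write $P=P_a$, and call an index *inside* if it belongs to $I_a\setminus\{j\}$. Minimizing (12) over $w$ subject to $Xw=y$ shows that the optimal weights minimize
$$F(p)=\frac12\|p\|_1+\sup_\nu\Big\{\langle\nu,y\rangle-\frac12\sum_iq_i(p)\langle\nu,x_i\rangle^2\Big\}.$$
Let $\alpha$ be the total outside weight of an optimal $p$, and let $p_{\rm in}$ be its inside part. We first show that $\alpha=0$.

*Small $\varepsilon$.* Suppose that $\alpha>0$ along a sequence $\varepsilon\to0$. The optimal pairs $(w,p)$ are bounded, so a subsequence converges to some $(w^0,p^0)$. By lower semicontinuity, $w^0$ is an $\ell^1$ minimizer and $p^0=|w^0|$. Its support is inside, and it spans $S_a$ by general position.

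Strict complementarity for linear programs [21] gives an optimal dual vector $\nu^0$ of the $\ell^1$ problem with $|\langle\nu^0,x_i\rangle|<1$ for all outside $i$. Complementary slackness gives $M(p^0)\nu^0=y$.

The matrix $Q=\sum_iq_i(p_{\rm in})x_ix_i^T$ has range in $S_a$ and converges to $M(p^0)$. Hence
$$\nu=Q^+y+(I-P)\nu^0$$
eventually attains the supremum in $F(p_{\rm in})$, and $\nu\to\nu^0$. Put $g_i=\langle\nu,x_i\rangle$, and let $L$ be a common Lipschitz constant of the $c_i$ for the $\ell^1$-norm. Testing $F(p)$ with $\nu$ gives
$$F(p)-F(p_{\rm in})\ge\frac\alpha2\Big(1-\max_{i\text{ outside}}g_i^2-\varepsilon L\sum_ig_i^2\Big).$$
The right side is eventually positive, which contradicts the optimality of $p$.

*The explicit range.* For outside $i$, the vector $(\rho/\mu)Px_i$ is a convex combination of signed inside points. By Jensen's inequality, there is a probability vector $b^i$ on the inside indices with
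$$Px_ix_i^TP\preceq(\mu/\rho)^2M(b^i).$$
Testing $u=(I-P)x_i/\|(I-P)x_i\|_2^2$ gives $c_i(p)\le\alpha/(1-\mu^2)$. Set
$$p'=p_{\rm in}+(\mu/\rho)^2\sum_{i\text{ outside}}q_i(p)\,b^i.$$

Then $M(p')\succeq PM(p)P$, so $c_l(p')\ge c_l(p)$ for inside $l$. Consequently
$$\sum_iq_i(p')x_ix_i^T\succeq P\Big(\sum_iq_i(p)x_ix_i^T\Big)P.$$
The supremum in $F$ therefore does not increase when $p$ is replaced by $p'$. If $\alpha>0$ and $\varepsilon<\varepsilon_0$, then
$$\|p'\|_1-\|p\|_1\le\alpha\Big[\frac{\mu^2}{\rho^2}\Big(1+\frac{\varepsilon n}{1-\mu^2}\Big)-1\Big]<0.$$
Again we conclude that $\alpha=0$.

*The graph.* Now $q_i(p)=0$ for outside $i$, so $w$ is subspace preserving. The span of the points of positive weight contains $y$, so it is all of $S_a$. Hence $q_i(p)>0$ for every inside $i$.

The optimal coefficients are $w_i=q_i(p)\langle\nu,x_i\rangle$ for a nonzero $\nu\in S_a$. By general position, at most $r_a-1$ inside coefficients vanish, and at least $r_a$ are nonzero. So each column has at least $\max(r_a,n_a-r_a)\ge n_a/2$ nonzero entries. Every component in $I_a$ then has more than $n_a/2$ points, so there is only one. ∎

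Under the hypothesis of Theorem 5, the merging step of [10] also recovers the clusters. The new point is that a single norm yields the exact graph. We show next that symmetric penalties cannot.

### 3.2. Limits of symmetric penalties

For a finite set $A$ and $y\in A$, a *dual vector of $y$ in $A$* is a maximizer of $\langle\nu,y\rangle$ subject to $|\langle\nu,x\rangle|\le1$ on $A\setminus\{y\}$. The maximum, denoted $\operatorname{opt}(y)$, is the least $\ell^1$-norm of a representation of $y$ by $A\setminus\{y\}$.

**Lemma 3.** *Let $0<\delta\le1/10$ and $s=\sqrt{1-\delta^2}$. There are finite sets $A$, of points $(su,\delta v)$, and $B$, of points $(\delta v,su)$, where $u,v$ are unit vectors in $\mathbb R^2$, with two properties:*

1. *Each set has more than four points, and any four points of $A\cup B$ are independent.*
2. *Every dual vector $\nu$ of a point in $A$ satisfies $|\langle\nu,b\rangle|<1/2$ for all $b\in B$. The same holds with $A$ and $B$ exchanged.*

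*Proof.* Choose $N$ with $\omega=1-\cos(\pi/N)\le\delta^2$. Initially, let $u$ range over the angles $l\pi/N$, $0\le l<N$, and let $v$ range over $\pm e_1,\pm e_2$.

By symmetry it suffices to consider $y=(su,\delta e_1)$. Let $u_\pm$ be the rotations of $u$ by $\pm\pi/N$. Then
$$y=\tfrac12(su_+,\delta e_1)+\tfrac12(su_-,\delta e_1)+\tfrac\omega2(su,\delta e_2)+\tfrac\omega2(su,-\delta e_2).$$
These four points are independent and belong to $A$ up to sign.

The vector $\nu=(u/s,\omega e_1/\delta)$ is dual feasible and has value $1+\omega$, the $\ell^1$-norm of this representation. By complementary slackness it is the only dual vector. On $B$ it is bounded by $\delta/s+\omega/\delta<1/4$.

Dual vectors stay bounded under small perturbations of the points, and their limits are dual vectors. So property 2 survives small perturbations. The two tori that carry $A$ and $B$ each span $\mathbb R^4$, so a generic perturbation along them gives property 1. ∎

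**Theorem 6.** *There are data sets of unit vectors in general position, on subspaces of dimensions 1 and 4, for which every SSC solution is subspace preserving and the following hold.*

*(a) On one data set, solve (2) for each $j$ with any finite convex penalty $f_j$ that is invariant under permutations and sign changes and is minimized only at $0$. Then the graph is not exact, for any choice of the $f_j$ and of the minimizers.*

*(b) For every $\kappa>0$ there is a data set in which all principal angles between subspaces have cosine at most $\kappa$, with this property. For any one convex, permutation invariant $f$ for which (2) has solutions, either some minimizer uses a point of another subspace, or every choice of minimizers disconnects a cluster.*

*Proof.* In both constructions, $A\cup B$ from Lemma 3 is one cluster. We add auxiliary unit vectors, each taken twice as a one-dimensional cluster. The only $\ell^1$-minimal representation of such a point is its copy.

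(a) Fix $\theta\in(0,1)$. For each $y\in A\cup B$, put $s_y=\theta/\operatorname{opt}(y)<1$ and add the points
$$s_yy\pm\sqrt{1-s_y^2}\,e_y,$$
where $e_y$ is a new orthogonal direction. A dual vector of $y$, extended by zero, has inner product of modulus less than one with every auxiliary point. So all SSC solutions are subspace preserving.

We claim that, for $\theta$ close to $1$, no subspace preserving minimizer of an admissible penalty links $A$ to $B$. Suppose otherwise. Then along a sequence $\theta\to1$ there are penalties $f$ and minimizers $w$, supported on $A\cup B$, with the following property. After passing to a subsequence and possibly exchanging $A$ and $B$, they represent a fixed $y\in A$ and have $w_b\ne0$ for a fixed $b\in B$.

Let $g_i=\langle\nu,x_i\rangle$ be the subgradient of $f$ given by optimality. Invariance under sign changes gives $g_iw_i\ge0$. Moving $w_i$ to a zero coordinate $l$, with either sign, does not change $f$. Hence $|g_l|\le|g_i|$ whenever $w_l=0$ and $w_i\ne0$.

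Put $\beta=\min\{|g_i|:w_i\ne0\}$. Averaging the two auxiliary points of $y$ gives $s_y\langle\nu,y\rangle\le\beta$. Also $\langle\nu,y\rangle=\langle g,w\rangle\ge f(w)-f(0)>0$. So $\beta>0$, and we rescale $\nu$ to make $\beta=1$. Then
$$\operatorname{opt}(y)\le\|w\|_1\le\sum_i|g_i||w_i|=\langle\nu,y\rangle\le\operatorname{opt}(y)/\theta.$$
The first inequality holds because dual vectors of $y$ are also feasible on $B$.

Along a further subsequence, $w$ converges to an $\ell^1$ minimizer $w^0$, and $g_i\to\mathrm{sign}(w_i^0)$ on its support. That support spans $\mathbb R^4$, and a dual vector of $y$ takes the same values on it. So the component of $\nu$ in $\mathbb R^4$ converges to that dual vector. By Lemma 3, eventually $|g_b|<1$. This contradicts $w_b\ne0$ and proves (a).

(b) Let $T$ multiply the first two coordinates by $\sqrt{1-\delta^4}/s$ and the last two by $\delta$, and send the result into a new orthogonal copy of $\mathbb R^4$. Then $TA$ consists of unit vectors, and $\|Tb\|_2\le2\delta$ for $b\in B$. Add $TA$ as a cluster.

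For each $b\in B$, add the $L+1$ auxiliary points
$$Tb+\sqrt{1-\|Tb\|_2^2}\ u_{b,l},\qquad l=0,\dots,L.$$
Here the $u_{b,l}$ are the unit vertices of a centered regular simplex in a new orthogonal space, so the points average to $Tb$. Repeat the construction with the roles of $A$ and $B$ exchanged.

All cosines between subspaces are at most $2\delta+1/L$, which can be made smaller than $\kappa$. Dual vectors in $A$ transfer through $T$, and by Lemma 3 they are below $1/2$ in modulus on the auxiliary points. So all SSC solutions are subspace preserving.

Suppose that all minimizers of $f$ are subspace preserving. Let $w$ be a minimizer for $y\in A$. Form a representation $w'$ of $Ty$ by moving the coefficients on $A$ to $TA$ and dividing each $w_b$ equally among the auxiliary points of $b$. Then $w'$ is an average of permutations of $w$, so $f(w')\le f(w)$.

Any minimizer $w''$ for $Ty$ is supported on $TA$. It transfers back to a representation of $y$, so $f(w)\le f(w'')$. Hence $w'$ is also a minimizer for $Ty$, and it cannot use auxiliary points. Thus $w$ vanishes on $B$. By symmetry, no edge joins $A$ and $B$. ∎

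Part (a) covers the $\ell^p$-norms, the elastic net, the ordered weighted $\ell^1$-norms and the $k$-support norms, even with parameters tuned for each point using the true labels. By Theorem 5, span Lasso with small $\varepsilon$ is exact on all the data sets of Theorem 6. This gives a precise form to the proposal of [1] that the penalty should depend on the correlations of the data.

## 4. Conclusions and Future Work

Convex self-representation can be both subspace preserving and connected on dependent subspaces. For arbitrary indecomposable clusters, a shared budget achieves this when $\tau<1/(5r)$, within a factor of 5 of the point where the segmentation can become ambiguous. For clean unit vectors in general position, a correlation adaptive norm achieves it wherever SSC is subspace preserving, while symmetric convex penalties that act point by point do not.

Several questions remain open. We have not closed the gap between $1/(5r)$ and $1/r$. Theorem 6 does not exclude a fixed penalty in (2) that succeeds under the stronger hypothesis on $\tau$ in Theorem 1. Our analysis of span Lasso does not cover noise. Finally, the results concern exact minimizers, and we have not evaluated either program numerically.
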